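# Open-Set Conformal Classification under Stationarity: Finite-Sample Coverage and Its Sharp Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

Conformal Good–Turing classification, due to Xie, Zhou, Liang, Favaro and Sesia, covers a possibly new label with probability at least $1-\alpha$ when the data are exchangeable. This paper obtains the same finite-sample guarantee for every stationary sequence and determines what the extension costs. The obstacle is specific to open-set problems: novelty is defined relative to the whole sample, so a rule for predicting it cannot be tested on past data. We address this by auditing predictions on a geometric sequence of time scales and listing a few of the oldest labels. For independent or rapidly mixing data, our sets have coverage at most $1-\alpha+(1+o(1))\varepsilon$, where $\varepsilon$ can be as small as $n^{-1/2}$ up to logarithmic factors. Their expected size exceeds that of an oracle with this coverage by at most $(\mu+o(1))/(2\varepsilon)$, where $\mu$ is the probability of a new label. A lower bound over all procedures shows that this term is sharp, including its constant. We also identify the optimal replacement for the deterministic Good–Turing p-value under stationarity.

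**Keywords:** Classification; Conformal Prediction; Good–Turing Estimator; Species Problem; Stationary Processes.

## 1 Introduction

### 1.1 Background and Motivation

In open-set classification, the label to be predicted may be missing from the available data. Xie et al. [1] extended conformal prediction [2] to this setting by adding a "joker" $\circledast$ that stands for all unseen labels. They decide when to include it using p-values related to the Good–Turing estimator [3]. Their main result [1, Theorem 5] guarantees marginal coverage under exchangeability. They point out that it has no accompanying upper bound, and they propose relaxing exchangeability as a direction for future work.

That assumption matters in applications. Faces in a video, species along a transect and attacks on a network all arrive in bursts. Bursts make singletons scarce even when new labels are common, and Good–Turing p-values then reject too often.

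### 1.2 Preview of Contributions and Paper Outline

First, Section 3 studies the test for a new label. Among deterministic functions of the frequency profile, the optimal p-value under stationarity is the number of distinct labels divided by $n$ (Theorem 1).

Second, Section 4.1 modifies any open-set predictor so that it has finite-sample coverage under stationarity alone (Theorem 2). This gives the conclusion of [1, Theorem 5] under a strictly weaker assumption on the data, with no mixing condition and no error term.

Third, Section 4.2 shows that the modification remains informative. For a Good–Turing-type predictor with arbitrary learned scores, we bound coverage and set size from above under independent or rapidly mixing sampling. The bounds are uniform over all label distributions (Theorem 3).

Finally, Section 4.3 proves that the additive term in the size bound has the best possible constant (Theorem 4). For uniformly distributed labels, validity under exchangeability allows sets of size about one, whereas validity under stationarity requires $(1+o(1))(1-\alpha)/(2\varepsilon)$ labels. All proofs are in Appendix A1.

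### 1.3 Related Work

The closest work is [1], whose formulation we adopt. Its revised version adds an asymptotically valid adjustment for conservativeness and a convergence result to an oracle, still under exchangeability. Scoring a catch-all symbol together with ordinary labels also appears in [4].

For dependent data, split conformal prediction [5, 6] and a modified jackknife [7] have coverage guarantees with a loss that depends on the strength of dependence. Online methods control error frequencies along every sample path, either in the long run [8] or over sliding windows [9]. Our audit borrows the idea of a pathwise error budget. Such budgets control errors that can be observed, whereas a sample of size $n$ contains no outcome of the event that a label differs from its $n$ predecessors. Our contribution is to overcome this obstacle at the optimal cost.

Our calibration scores use the leave-a-window-out Good–Turing idea of [10, 11]. The number of distinct labels is used to estimate novelty in [12]. Its expectation is concave in $n$ under stationarity [13], which gives an in-expectation counterpart of Theorem 1. The dyadic telescoping below is modeled on multilevel Monte Carlo [14]. Two counting arguments adapt classical proofs of the ergodic theorem [15] and of Kac's lemma [16].

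## 2 Preliminaries

### 2.1 Setup and Problem Statement

Let $Z_i=(X_i,Y_i)$, for $i\in[n+1]$, take values in a product $\mathcal X\times\mathcal Y$ of standard Borel spaces. We call the data *stationary* if
$$(Z_1,\dots,Z_n)\overset{d}{=}(Z_2,\dots,Z_{n+1}).\tag{1}$$
Every exchangeable vector satisfies (1), as does every segment of a stationary process.

Let $\mathcal Y_n=\{Y_1,\dots,Y_n\}$. As in [1], a prediction set is a subset of $\mathcal Y_n\cup\{\circledast\}$, computed from $Z_{1:n}$, $X_{n+1}$ and possibly independent randomness. The joker covers exactly the labels outside $\mathcal Y_n$ and counts as one element. We write $\mu=\mathbb P[Y_{n+1}\notin\mathcal Y_n]$ and seek small sets $\hat C$ such that
$$\mathbb P[Y_{n+1}\in\hat C]\ge1-\alpha.\tag{2}$$

### 2.2 From Exchangeable to Stationary Scenarios

The method of [1] splits $\alpha$ into $\alpha_{\rm class}+\alpha_{\rm unseen}+\alpha_{\rm seen}$. Its p-values for the event $H_0=\{Y_{n+1}\notin\mathcal Y_n\}$ are at most $(M_1+1)/(n+1)$, where $M_1$ counts the labels seen once. Mild dependence can invalidate them.

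**Example 1 (Bursts).** At each time, draw a fresh uniform label from $[0,1]$ with probability $p$, and otherwise repeat the previous label. Then $\mu=p$, but $M_1/n\to p^2$. If $p^2<\alpha_{\rm unseen}$ and $\alpha_{\rm seen}=0$, the joker is omitted with probability tending to one. For $\alpha=0.1$, $\alpha_{\rm unseen}=0.05$ and $p=0.2$, the limiting coverage is at most $0.8$.

### 2.3 Preview of Proposed Method

A predictor that remembers only $n-d$ observations can be tested at the last $d$ times. Its joker, however, also covers the labels it has forgotten, and these would have to be listed individually. Since resolving an error rate to accuracy $\varepsilon$ takes about $\varepsilon^{-2}$ trials, this suggests listing about $\varepsilon^{-2}$ labels.

We instead start with a large $d$ and halve it repeatedly, testing only the *difference* between consecutive predictors. They rarely disagree, so few trials suffice. A separate argument then determines which of the remaining forgotten labels must be listed.

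## 3 Testing for a New Label under Stationarity

Following [1], call $\psi$ a valid p-value for $H_0$ if $\mathbb P[\psi\le u,H_0]\le u$ for all $u\in(0,1)$. The *frequency profile* records how many labels occur once, twice, and so on. Under exchangeability, the smallest valid deterministic function of the profile is $(M_1+1)/(n+1)$ [1, Theorem 2].

**Theorem 1.** *Under (1), $|\mathcal Y_n|/n$ is a valid p-value for $H_0$. Moreover, if $|\mathcal Y|\ge2n$, any deterministic function of the frequency profile that is valid for all stationary distributions is at least $|\mathcal Y_n|/n$ at every profile.*

This p-value can be much larger than $\mu$. For $n$ independent draws from $n$ equally likely labels, it tends to $1-1/e$, while $\mu\to1/e$. This gap motivates using the order of the observations.

## 4 Open-Set Conformal Classification under Stationarity

### 4.1 Audited Prediction Sets

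A *base predictor* is any rule that, for each window length $w$, maps $(Z_{t-w},\dots,Z_{t-1},X_t)$ to a set $\hat C^w_t$ in the same way at every time $t$. This set contains labels from the window, and possibly a joker covering all labels absent *from that window*. Random seeds are drawn independently at each time and regarded as part of $X_t$. The method of [1] is one example, including its selective splitting and tuning.

Fix integers $m\ge1$ and $L\ge0$ with $2^{L+1}m<n$. Fix also $a,\eta,\varepsilon>0$ with
$$a+(L+1)\eta+\varepsilon=\alpha.\tag{3}$$
For $\ell=0,\dots,L$, put
$$m_\ell=2^{L-\ell}m,\qquad w_\ell=n-2m_\ell,\qquad \beta_\ell=\eta+a\,\mathbb I[\ell=0].$$

**Step 1: audit.** Let $e^\ell_t=\mathbb I[Y_t\notin\hat C^{w_\ell}_t]$. Starting from $e^{-1}_t=0$ and $g^{-1}_t=1$, define
$$g^\ell_t=g^{\ell-1}_t\cdot\mathbb I\Big[1+\sum_{i=t-m_\ell}^{t-1}g^{\ell-1}_i\big(e^\ell_i-e^{\ell-1}_i\big)\le\beta_\ell m_\ell\Big].\tag{4}$$
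By induction on $\ell$, the values $g^\ell_t$ for $n+1-m_\ell\le t\le n+1$ are computable from $Z_{1:n}$. The audit passes if $g^L_{n+1}=1$.

**Step 2: list old labels.** Let $d=2m$, so that $w_L=n-d$. Raise an *alarm* if two successive occurrences of some label in $Y_{1:n}$ are more than $n-d$ steps apart. With an independent $U\sim\mathrm{Uniform}(0,1)$, set
$$J=\begin{cases}d,&\text{if there is an alarm},\\ \min\{d,\lfloor U/\varepsilon\rfloor\},&\text{otherwise.}\end{cases}$$
Let $\hat A$ contain the labels whose last occurrence in $Y_{1:n}$ is among the first $J$ positions.

The output is
$$\hat C^*=\begin{cases}\hat C^{n-d}_{n+1}\cup\hat A,&\text{if the audit passes},\\ \mathcal Y_n\cup\{\circledast\},&\text{otherwise.}\end{cases}\tag{5}$$
In (5) the joker has the meaning of Section 2.1: it covers only labels absent from all $n$ observations.

**Theorem 2.** *Assume (1). For every base predictor and all parameters as above, $\mathbb P[Y_{n+1}\in\hat C^*]\ge1-\alpha$.*

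### 4.2 Upper Bounds on Coverage and Size

We now give a base predictor for which the audit rarely fails. Choose a training size $h$ and an integer $\tau\ge1$ representing the range of dependence, and let $k=2\tau-1$. At time $t$, use the training and calibration index intervals
$$T=[t-k-h+1,\ t-k],\qquad I=[t-w,\ t-k-h+1-\tau].$$
Apply any learning algorithm to $Z_T$ to obtain a nonconformity score $s_t:\mathcal X\times(\mathcal Y\cup\{\circledast\})\to\mathbb R$. To break ties, each observation carries an independent, arbitrarily small continuous perturbation, which is added to all its scores.

Let $I^\circ=\{i\in I:i-\tau+1\in I\}$. For $i\in I^\circ$, set $S_i=s_t(X_i,Y_i)$ if $Y_i$ occurs at some index in $(I\cup T)\setminus[i,i+\tau-1]$. Otherwise set $S_i=s_t(X_i,\circledast)$. For $\tau=1$, this scores each singleton as a joker. Define
$$\hat G^w_t(q)=\frac{1+\sum_{i\in I^\circ}\mathbb I[S_i\ge q]}{1+|I^\circ|},$$
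$$\hat C^w_t=\big\{y\in\{Y_{t-w},\dots,Y_{t-1},\circledast\}:\hat G^w_t(s_t(X_t,y))>a\big\}.\tag{6}$$

Our benchmark uses the same scores but knows the data distribution. Suppose the data come from a stationary process $(Z_t)_{t\in\mathbb Z}$, and let $\mathcal F_t=\sigma(Z_i:i\le t)$. Let $S^w_t$ equal $s_t(X_t,Y_t)$ if $Y_t$ is among the preceding $w$ labels, and $s_t(X_t,\circledast)$ otherwise. With $G^w_t(q)=\mathbb P[S^w_t\ge q\mid\mathcal F_{t-k}]$, the *oracle set*
$$C^{\rm or}_u=\big\{y\in\mathcal Y_n\cup\{\circledast\}:G^n_{n+1}(s_{n+1}(X_{n+1},y))>u\big\}$$
has coverage exactly $1-u$.

Let $\phi(\tau)$ be the essential supremum of the total variation distance between the law of $(Z_i)_{i\ge\tau}$ given $\mathcal F_0$ and its unconditional law. Set
$$\eta=\frac{\varepsilon}{\log^2n},\qquad m=\Big\lceil\frac{\tau^2\log^4n}{\varepsilon}\Big\rceil,\qquad L=\max\Big\{\ell:2^\ell m\le\frac n{\log n}\Big\},\tag{7}$$
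and determine $a$ from (3).

**Theorem 3.** *Fix $\alpha,\gamma\in(0,1)$. There are constants $n_0$ and $C$, depending only on $\alpha$ and $\gamma$, such that the following holds for $n\ge n_0$. Assume $h\le\gamma n$, $\phi(\tau)\le n^{-8}$, and*
$$\frac{\tau^4\log^8n}{\sqrt n}\le\varepsilon\le\frac\alpha2.$$
*Let $\varepsilon'=\varepsilon(1+3/\log n)$. Then the set defined by (5)–(7) satisfies $\hat C^*\subseteq C^{\rm or}_{\alpha-\varepsilon'}\cup\hat A$ with probability at least $1-n^{-2}$. Moreover,*
$$1-\alpha\le\mathbb P[Y_{n+1}\in\hat C^*]\le1-\alpha+\varepsilon',$$
$$\mathbb E|\hat C^*|\le\mathbb E|C^{\rm or}_{\alpha-\varepsilon'}|+\frac{\mu}{2\varepsilon}+\frac{C\tau^7\log^{14}n}{n\varepsilon^3}.\tag{8}$$

The last term in (8) is at most $C/(\varepsilon\log^2n)$. The mixing condition holds with $\tau=1$ for independent data. It holds with $\tau=O(\log n)$ for uniformly ergodic Markov chains, including Example 1, and for hidden Markov models driven by them. For infinitely exchangeable data, the theorem applies conditionally on the directing measure. By Theorem 2, a wrong choice of $\tau$ never invalidates coverage.

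### 4.3 Optimality

We next show that the term $\mu/(2\varepsilon)$ cannot be reduced. Let $\mathcal Y=[0,1]$, with no features. In the *uniform model*, the labels are independent and uniform on an unknown set $V$ of $K=K(n)$ points, so $\mu=(1-1/K)^n$. Define $\varepsilon$ by
$$\mu=1-\alpha+\varepsilon.\tag{9}$$
The joker alone then exceeds the target coverage by $\varepsilon$.

**Theorem 4.** *Fix $\alpha\in(0,1)$ and suppose that $\varepsilon>0$, $\varepsilon\to0$ and $n\varepsilon^2\to\infty$ in (9). Any possibly randomized procedure satisfying (2) for all stationary distributions has, in the uniform model,*
$$\sup_V\mathbb E_V|\hat C|\ge\frac{\mu-o(1)}{2\varepsilon}.$$

**Corollary 1.** *Suppose in addition that $\varepsilon\ge2n^{-1/2}\log^8n$. Among procedures valid under stationarity,*
$$\inf_{\hat C}\sup_V\mathbb E_V|\hat C|=(1+o(1))\,\frac{1-\alpha}{2\varepsilon}.$$
*Among procedures valid under exchangeability, the same quantity is at most $1+o(1)$.*

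The ratio between the two optimal sizes can therefore be nearly $\sqrt n$. The reason is that a stationary process can bring back a label just before it leaves the sample, without any warning in the observed data.

## 5 Discussion

The coverage guarantee of conformal Good–Turing classification can be attained for all stationary data. Relative to an oracle with an extra $\varepsilon$ of coverage, the leading cost is $\mu/(2\varepsilon)$ labels, and no procedure improves this uniformly.

The results have some limitations. Theorem 2 holds at every sample size, but without mixing the audit may often return the trivial set. Theorem 3 concerns the base predictor (6), and its unoptimized logarithmic factors make it an asymptotic statement. The audit refits the model $O(n/\log n)$ times unless the scores are pre-trained, and we have not evaluated it empirically. The sharp cost for $\varepsilon$ of order $n^{-1/2}$ or smaller remains open.

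## A1 Mathematical Proofs

Under (1), we may assume that $Z_{1:(n+1)}$ is a segment of a two-sided stationary process. Indeed, the conditional law of $Z_{n+1}$ given $Z_{1:n}$ defines a Markov chain of order $n$, and (1) says that the law of $Z_{1:n}$ is invariant for it. Throughout, $R_t=\inf\{r\ge1:Y_{t-r}=Y_t\}$, with $\inf\emptyset=\infty$.

### A1.1 Testing for a New Label

*Proof of Theorem 1.* Let $j=\lfloor un\rfloor$. Call $t$ *bad* if $R_t>n$ and there are at most $j$ distinct labels among $Y_{t-n},\dots,Y_{t-1}$. Suppose $t_0<\dots<t_j$ are bad times in $[n]$. The $j+1$ labels at times $t_0-1,t_0,\dots,t_{j-1}$ are distinct, because a label at a bad time differs from its $n$ predecessors. All of them lie in the window preceding $t_j$, a contradiction. Thus $[n]$ contains at most $j$ bad times, and stationarity gives $\mathbb P[n+1\text{ is bad}]\le j/n\le u$.

For optimality, fix a profile with $v$ labels and counts $n_1,\dots,n_v$. Divide $\mathbb Z$ into periods of length $n$, each consisting of runs of lengths $n_1,\dots,n_v$. Label run $i$ of period $r$ by $(i,r\bmod2)$, and apply a uniform random shift modulo $2n$. This process is stationary. At the start of every run, the label is new and the preceding $n$ labels have the given profile. This event has probability $v/n$, so a p-value smaller than $v/n$ at that profile is invalid. □

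### A1.2 Audited Prediction Sets

**Lemma A1.** *Let $(D_t)$ be stationary with values in $\{-1,0,1\}$. For an integer $m\ge1$ and $\beta\ge0$, let $O_t=\{1+\sum_{i=t-m}^{t-1}D_i\le\beta m\}$. Then*
$$\mathbb P[D_0=1,O_0]\le\mathbb P[D_0=-1]+\beta.$$

*Proof.* Call $t$ *admitted* if $D_t=1$ and $O_t$ holds. Let $t_1$ be the largest admitted time in $[N]$, let $t_2$ be the largest one below $t_1-m$, and so on. The intervals $[t_j-m,t_j]$ are disjoint, lie in $[1-m,N]$, and cover all admitted times in $[N]$. There are at most $(N+m)/m$ of them. On each, the number of $+1$ terms exceeds the number of $-1$ terms by at most $\beta m$. Taking expectations,
$$N\,\mathbb P[D_0=1,O_0]\le(N+m)\big(\mathbb P[D_0=-1]+\beta\big).$$
Divide by $N$ and let $N\to\infty$. □

**Lemma A2.** *Under (1), $\mathbb P[n-d<R_{n+1}\le n,\ Y_{n+1}\notin\hat A]\le\varepsilon$.*

*Proof.* For $j\in[d]$, let $E_{t,j}$ be the event that $R_t=n+1-j$ and the window $Y_{t-n},\dots,Y_{t-1}$ raises no alarm. On $E_{t,j}$, the times $t-R_t$ and $t$ both lie in the windows preceding each of $t+1,\dots,t+j-1$. Each of those windows therefore raises an alarm.

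It follows that the intervals $[t,t+j-1]$ for which $E_{t,j}$ occurs are disjoint. The expected number of them containing a fixed time is $\sum_jj\,\mathbb P[E_{n+1,j}]$, so this sum is at most one.

If $R_{n+1}=n+1-j$, the last observed occurrence of $Y_{n+1}$ is at position $j$. It is omitted from $\hat A$ only if there is no alarm and $U<\varepsilon j$. The probability in the lemma is thus at most $\sum_j\varepsilon j\,\mathbb P[E_{n+1,j}]\le\varepsilon$. □

*Proof of Theorem 2.* Apply (4) at all $t\in\mathbb Z$. For fixed $\ell$, the sequence $D_t=g^{\ell-1}_t(e^\ell_t-e^{\ell-1}_t)$ is stationary. Let $O_t$ be the event inside the indicator in (4). Checking the three values of $D_t$ gives
$$g^\ell_te^\ell_t-g^{\ell-1}_te^{\ell-1}_t\le\mathbb I[D_t=1,O_t]-\mathbb I[D_t=-1].$$
By Lemma A1, the right side has expectation at most $\beta_\ell$. Summing over $\ell$,
$$\mathbb E[g^L_{n+1}e^L_{n+1}]\le a+(L+1)\eta=\alpha-\varepsilon.$$
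If $\hat C^*$ misses $Y_{n+1}$, the audit has passed. Either $e^L_{n+1}=1$, or $Y_{n+1}$ is covered by the joker of the shorter window but not by $\hat C^*$. The latter event is contained in that of Lemma A2. The total error probability is at most $\alpha$. □

### A1.3 Upper Bounds on Coverage and Size

In this subsection the assumptions of Theorem 3 hold and $n$ is large. Positive constants $c,C$ depend only on $\alpha,\gamma$. Write
$$\phi=\phi(\tau),\qquad\theta=\frac{\tau\log^2n}{n},\qquad\delta=\frac{\tau^2\log^3n}{\sqrt n},\qquad\kappa_w=2\theta(n-w).$$
Note that $\phi=o(\theta)$, $\tau\theta=o(\delta)$, $\delta\le\eta/\log^3n$, and $|I^\circ|\ge cn$ whenever $w\ge w_0$.

**Lemma A3.** *For each $t$, there is an event $\mathcal E_t\in\mathcal F_{t-k}$ of probability at least $1-n^{-6}$ on which, for all $w\in[w_0,n]$,*
$$\sup_q|\hat G^w_t(q)-G^w_t(q)|\le\delta,\qquad\mathbb P[w<R_t\le n\mid\mathcal F_{t-k}]\le\kappa_w.$$

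*Proof.* **Heavy labels.** Call $y$ *heavy* if $\mathbb P[Y_0=y]>\theta$, and *light* otherwise. There are at most $n$ heavy labels. Let $H\in\mathcal F_{t-k}$ be the event that each occurs at two indices at least $\tau$ apart in the calibration interval for $w_0$.

Split an arithmetic progression of step $\tau$ in that interval into two halves, each with at least $cn/\tau$ terms. Successive conditioning gives
$$\mathbb P[H^c]\le2n(1-\theta+\phi)^{cn/\tau}\le2ne^{-c\log^2n}.$$
Also, whenever $j\le i-\tau$,
$$\mathbb P[Y_i=Y_j,\ Y_j\text{ light}\mid\mathcal F_{i-\tau}]\le\theta+\phi\le2\theta.\tag{A1}$$
On $H$, the event $w<R_t\le n$ requires $Y_t$ to be light and to match one of $n-w$ earlier labels. Hence (A1) proves the second claim.

**A common representation.** Fix $w$. For a block $z=(z_1,\dots,z_\tau)$ and a finite label set $W$, define
$$f(z,W)=\begin{cases}s_t(x_\tau,\circledast),&\text{if }y_\tau\text{ is light and not in }W\cup\{y_1,\dots,y_{\tau-1}\},\\ s_t(x_\tau,y_\tau),&\text{otherwise.}\end{cases}$$
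Let $\Gamma(q,W)$ be the probability that $f(z,W)\ge q$ when $z$ has the stationary block law, with $s_t$ and $W$ held fixed. It is continuous in $q$, and
$$|\Gamma(q,W)-\Gamma(q,W')|\le\theta\,|W\triangle W'|.\tag{A2}$$

From now on, $W$ is the set of labels in $I\cup T$. Let $W_i$ be the set of labels in $(I\cup T)\setminus[i-\tau+1,i+\tau-1]$, and let $B_i=(Z_{i-\tau+1},\dots,Z_i)$. On $H$ we have $S_i=f(B_i,W_i)$. Thus $\hat G^w_t$ is within $1/|I^\circ|$ of
$$F(q)=\frac1{|I^\circ|}\sum_{i\in I^\circ}\mathbb I[f(B_i,W_i)\ge q].$$

On $H$ we also have $S^w_t=f(B_t,W)$, unless $Y_t$ is light and matches one of the $2\tau-2$ labels indexed by $[t-w,t-\tau]\setminus(I\cup T)$. The block $B_t$ starts $\tau$ steps after $t-k$. By (A1), on $H$,
$$\sup_q|G^w_t(q)-\Gamma(q,W)|\le4\tau\theta+\phi.\tag{A3}$$

It remains to compare $F(q)$ with $\Gamma(q,W)$. Both are functions of $(Z_I,Z_T)$, whose law is within $\phi$ of the product of its marginals. At a cost $\phi$ in probability, we work under this product law and condition on $Z_T$.

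**Means.** Let $W_i'$ be the set of labels in $(I\cup T)\setminus[i-2\tau+2,i+\tau-1]$. By (A1), replacing $W_i$ with $W_i'$ changes $f(B_i,W_i)$ with probability at most $2\tau\theta$.

The random coordinates determining $W_i'$ form two groups, each at distance at least $\tau$ from $B_i$. Decoupling the three groups and then recoupling the outer two shows that $(B_i,W_i')$ is within $3\phi$ of an independent pair. Finally, $|W\triangle W_i'|\le3\tau$. With $\bar\Gamma(q)=\mathbb E\,\Gamma(q,W)$, inequality (A2) gives
$$|\mathbb EF(q)-\bar\Gamma(q)|\le5\tau\theta+3\phi=o(\delta).$$

**Concentration.** Changing one coordinate $Z_j$ changes at most three summands of $F(q)$. Indeed, a summand $i\ne j$ can change only if $Y_i$ is the old or new label at $j$, and all occurrences of that label other than $j$ lie in $[i,i+\tau-1]$. Then $i$ is the first such occurrence. Together with (A2), this shows that $F(q)$ and $\Gamma(q,W)$ have bounded differences $2\theta$.

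Consider the Doob martingale of either function. Freezing coordinates $j,\dots,j+\tau-1$ at a fixed value changes the function by at most $2\tau\theta$. The conditional expectations of the frozen function at times $j-1$ and $j$ are both within $\phi$ of its integral over the stationary law of the later coordinates. Each increment is therefore at most $4\tau\theta+2\phi\le5\tau\theta$ in absolute value.

By the Azuma–Hoeffding inequality, each function is within $\delta/4$ of $\bar\Gamma(q)$, except with probability
$$2\exp\{-c\delta^2/(n\tau^2\theta^2)\}=2e^{-c\log^2n}.$$
Apply this at points where $\bar\Gamma$ equals $1/n,\dots,(n-1)/n$. Monotonicity yields $\sup_q|F(q)-\Gamma(q,W)|\le\delta/2+2/n$. Together with (A3), this proves the first claim. After a union bound over $w$, the total failure probability is at most $n\phi+Cn^2e^{-c\log^2n}\le n^{-6}$. □

*Proof of Theorem 3.* **Moments of the differences.** Work on $\mathcal E_t$, conditionally on $\mathcal F_{t-k}$. By continuity, $G^w_t(S^w_t)$ is uniform for each $w$. Lemma A3 then shows that each $e^\ell_t$ has conditional mean within $\delta$ of $a$.

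Since $S^w_t=S^n_t$ unless $w<R_t\le n$,
$$\sup_q|\hat G^w_t(q)-G^n_t(q)|\le\delta+\kappa_w.\tag{A4}$$
Consequently, $e^\ell_t$ differs from $\mathbb I[G^n_t(S^n_t)\le a]$ with conditional probability at most $3\kappa_{w_\ell}+2\delta$. Writing $\Delta^\ell_t=e^\ell_t-e^{\ell-1}_t$, we obtain
$$\mathbb E[\Delta^\ell_t\mid\mathcal F_{t-k}]\le\beta_\ell-\eta+2\delta,\qquad\mathbb E[(\Delta^\ell_t)^2\mid\mathcal F_{t-k}]\le v_\ell:=36\theta m_\ell+4\delta.$$
For $\ell=0$, the second bound holds because $v_0\ge1$.

**The audit passes.** Freedman's inequality [17] applies to martingale differences bounded by $2$ whose conditional variances sum to at most $v$. It states that their sum exceeds $x>0$ with probability at most $\exp\{-x^2/(2v+4x/3)\}$.

Apply it to $\mathbb I[\mathcal E_i]\,(\Delta^\ell_i-\mathbb E[\Delta^\ell_i\mid\mathcal F_{i-k}])$ along each residue class modulo $k$ in $[t-m_\ell,t-1]$. Take $v=m_\ell v_\ell$ and $x=\eta m_\ell/(2k)$. Since $\eta m\ge\tau^2\log^2n$ and $\eta\ge\delta$, the exponent has magnitude at least
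$$c\min\Big\{\frac{\eta^2}{\tau^2\theta},\ \frac{\eta^2m}{\tau^2\delta},\ \frac{\eta m}{\tau}\Big\}\ge c\log^2n.$$
By a union bound, with probability at least $1-n^{-2}$, the events $\mathcal E_1,\dots,\mathcal E_{n+1}$ all hold and
$$1+\sum_{i=t-m_\ell}^{t-1}\Delta^\ell_i\le1+(\beta_\ell-\eta/2+2\delta)m_\ell\le\beta_\ell m_\ell$$
for all $\ell$ and all $t\in[n+1-m_\ell,n+1]$. Induction on $\ell$ in (4) gives $g^\ell_t=1$ at all these times.

**Containment and coverage.** Put $\kappa=2\theta d$. Since $d\le4\tau^2\log^4n/\varepsilon$, we have $\delta+\kappa=o(\varepsilon/\log n)$. Also $(L+1)\eta\le2\varepsilon/\log n$. Hence $a-\delta-\kappa\ge\alpha-\varepsilon'$, and (A4) with $w=n-d$ proves the containment.

Lemma A3 gives
$$\mathbb P[n-d<R_0\le n]\le\kappa+n^{-6}\le2\kappa.\tag{A5}$$
Coverage requires that $e^L_{n+1}=0$, that $Y_{n+1}\in\hat A$, or that the audit fails. Its probability is therefore at most
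$$(1-a+\delta+n^{-6})+2\kappa+n^{-2}\le1-\alpha+\varepsilon'.$$
The lower bound is Theorem 2.

**Size.** The next occurrence of $Y_j$ is at time $j+r$ exactly when $R_{j+r}=r$. Thus, for $j\le d$, position $j$ is a last occurrence in $Y_{1:n}$ with probability $\mathbb P[R_0>n-j]\le\mu+2\kappa$. By (A5) and a union bound over the last $d$ times, an alarm has probability at most $2d\kappa$. Since $\mathbb E\lfloor U/\varepsilon\rfloor\le1/(2\varepsilon)$,
$$\mathbb E|\hat A|\le\frac{\mu+2\kappa}{2\varepsilon}+2d^2\kappa\le\frac\mu{2\varepsilon}+\frac{C\tau^7\log^{14}n}{n\varepsilon^3}.$$
Failure of the containment adds at most $(n+1)n^{-2}$ to the expected size. This proves (8). □

### A1.4 Optimality

*Proof of Theorem 4.* We construct a stationary process with additional late returns, and show that validity for this process forces large sets in the uniform model. Note that $K\asymp n$ and $\mu\to1-\alpha$.

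**Reduction to partitions.** For a partition $\pi$ of $[n]$, give its blocks independent uniform labels in $[0,1]$. Let $\Lambda(\pi)$ be the expected number of observed labels that the procedure then lists. In the uniform model, $\pi$ has probability
$$P(\pi)=K(K-1)\cdots(K-|\pi|+1)/K^n.$$
Drawing the points of $V$ independently and uniformly shows that
$$\sup_V\mathbb E_V|\hat C|\ge\sigma:=\sum_\pi P(\pi)\Lambda(\pi).$$
We may assume $\sigma\le1/\varepsilon$.

In this proof, set
$$B=\lceil\varepsilon^{-1/2}\rceil,\quad d=B(B+1),\quad w=n-d,\quad\omega=B(B+3)/2,\quad b=\mu B-B^{2/3}.$$
A *long gap* of a partition is a pair of successive elements of a block that are more than $w$ apart. Write $\sigma=\sigma_0+\sigma_1$, where $\sigma_0$ is the contribution of partitions with no long gap.

**The stationary process.** Let $(\xi_t)_{t\in\mathbb Z}$ be independent and uniform on $[K]$. Join successive occurrences of a value by a *short link* if they are at most $w$ apart. Call a time a *start* if it has no backward short link, and an *end* if it has no forward short link.

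Independently, draw $r\in[B]$ with probability $(r+1)/\omega$, and then a uniform translate of the grid $(r+1)B\mathbb Z$. To each grid point $t_0$, attach the source and target intervals
$$(t_0-n+rB,\ t_0-n+(r+1)B]\qquad\text{and}\qquad(t_0,\ t_0+B].$$
If the first has at least $b$ ends and the second has at least $b$ starts, choose one of each uniformly and join them by a *planted link*. Its length lies in $(w,n]$.

Give the connected components independent uniform labels in $[0,1]$. The resulting process is stationary. Each time has at most one backward and one forward link, so the label partition of any interval is determined by the links inside it. We need three further properties.

(i) *At most one planted link lies inside $[1,n+1]$.* If a target is at most $n+1$, its grid point has $t_0\le n$. All earlier sources are then at most $t_0-n\le0$.

(ii) *Given $\xi$, any pair $(i,t)$ is planted with probability at most*
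$$\rho:=\frac1{\omega b^2}=(2+o(1))\frac{\varepsilon^2}{\mu^2}.$$
Indeed, $i$ and $t$ lie in matched source and target intervals with probability
$$\frac1{\omega B}\sum_{r=1}^B\big(B-|t-i-n+rB|\big)_+\le\frac1\omega,$$
and they are then chosen with probability at most $b^{-2}$.

(iii) *Time $n+1$ is the target of a planted link with probability $(2+o(1))\varepsilon$.* Let $N_t$ count the distinct values among $\xi_{t-w},\dots,\xi_{t-1}$. Given the past, $t$ is a start with probability $1-N_t/K$. This quantity has mean $(1-1/K)^w\ge\mu$, and variance $O(1/n)$ by the Efron–Stein inequality.

The number of starts in an interval of length $B$ is the sum of these conditional probabilities plus a martingale of variance at most $B$. Its mean absolute deviation is therefore $O(\sqrt B+B/\sqrt n)=O(\sqrt B)$, so it is at least $b$ with probability $1-o(1)$. The same holds for ends by time reversal. The planting rate is thus
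$$(1-o(1))\sum_{r=1}^B\frac{r+1}{\omega}\cdot\frac1{(r+1)B}=\frac{1-o(1)}\omega=(2+o(1))\varepsilon.$$

**Comparison with the uniform model.** Let $\Pi$ be the partition of $[n]$ formed by short links alone. Call $\pi$ *typical* if it has no long gap and $\big|K-|\pi|-\mu K\big|\le n^{3/4}$. The number $|\Pi|$ is within $d=o(\sqrt n)$ of the number of distinct values in $\xi_{1:n}$, whose mean is $(1-\mu)K$. By McDiarmid's inequality, $\Pi$ is atypical with probability $o(\varepsilon)$.

The partition of $\xi_{1:n}$ is determined by $\Pi$ and its long gaps. There are at most $d^2$ possible long gaps, and each reduces the number of blocks by one. For typical $\pi$, the formula for $P$ gives, uniformly,
$$\mathbb P[\Pi=\pi]\le P(\pi)\sum_{j\ge0}\frac1{j!}\Big(\frac{d^2}{K-|\pi|}\Big)^j=(1+o(1))P(\pi).\tag{A6}$$

**Probability of listing the true label.** A previously seen test label is joined to the sample by a backward link. On the event that $\Pi$ is typical, we bound the probability that this label is listed in three cases.

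*Case 1: the link at $n+1$ is planted.* By (i), the observed partition is $\Pi$. Given $\xi_{1:n}$, time $n+1$ is a start with probability at most $1-(|\Pi|-d)/K=\mu+o(1)$. Distinct ends belong to distinct blocks. Summing over sources and using (ii) and (A6), this case contributes at most $(\mu+o(1))\rho\sigma_0$.

*Case 2: the link is short, and no planted link lies inside $[n]$.* The observed partition is again $\Pi$. Given $\xi_{1:n}$, each block receives the short link with probability at most $1/K$. This case contributes at most $(1+o(1))\sigma_0/K=o(\varepsilon)$.

*Case 3: the link is short, and a planted link $(i,t)$ lies inside $[n]$.* Here $t-i>w$, the time $i$ is last in its block of $\Pi$, and $t$ is first in its block. Write $\pi_{it}$ for the partition obtained from $\pi$ by merging two such blocks. The block of $i$ cannot receive a short link from $n+1$. Hence each block of $\Pi_{it}$ receives one with conditional probability at most $1/K$.

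Since (ii) holds conditionally on all of $\xi$, this case contributes at most
$$\frac\rho K\sum_{\pi\text{ typical}}\ \sum_{(i,t)}\mathbb P[\Pi=\pi]\,\Lambda(\pi_{it}).$$
For typical $\pi$,
$$P(\pi)=(K-|\pi|+1)P(\pi_{it})=(\mu+o(1))K\,P(\pi_{it}).$$
The map $(\pi,i,t)\mapsto\pi_{it}$ is injective, because $(i,t)$ is the only long gap of $\pi_{it}$. By (A6), the contribution is at most $(\mu+o(1))\rho\sigma_1$.

**Conclusion.** Time $n+1$ has a backward short link with probability
$$1-(1-1/K)^w\ge1-\mu-d/K=\alpha-\varepsilon-o(\varepsilon).$$
Adding (iii), the test label has been seen with probability at least $\alpha+\varepsilon-o(\varepsilon)$. The joker cannot cover such a label. Validity for this process therefore requires
$$\alpha\ge\alpha+\varepsilon-(\mu+o(1))\rho\sigma-o(\varepsilon).$$
Substituting the value of $\rho$ gives $\sigma\ge(\mu-o(1))/(2\varepsilon)$. □

*Proof of Corollary 1.* The lower bound is Theorem 4. For the upper bound, apply Theorem 3 with $\tau=1$ and parameter $\varepsilon(1-4/\log n)$. Use score $0$ for the joker and $1$ for every label, with perturbations in $(0,1/2)$. The oracle's level is at least $\alpha-\varepsilon+\varepsilon/\log n$. It lists no observed label unless $|\mathcal Y_n|/K$ exceeds that level. Since $\mathbb E|\mathcal Y_n|/K=\alpha-\varepsilon$, McDiarmid's inequality bounds the probability of this event by $o(1/n)$. The oracle thus has expected size at most $1+o(1)$, and (8) gives the claim.

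Under exchangeability, output $\{\circledast\}$ if $n-M_1+2\le\alpha(n+1)$, and $\mathcal Y_n\cup\{\circledast\}$ otherwise. An error implies that the test point is one of at most $\alpha(n+1)$ non-singleton observations among all $n+1$. By exchangeability, this has probability at most $\alpha$. In the uniform model, $\mathbb E[1-M_1/n]\le\alpha-\varepsilon$. McDiarmid's inequality shows that the larger set is returned with probability $o(1/n)$, so the expected size is $1+o(1)$. □
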